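\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
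\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Consistent Estimation of Latent Linear Structure\\ up to Codimension Three without a Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the $r$-dimensional space that contains the row means of a $k\times n$ matrix of independent observations, with $n$ fixed and $k\to\infty$. Chen and Storey estimated this space and its dimension under eighth moment bounds, given a consistent estimate of the noise variances. Without such an estimate, second moments cannot take $r$ past the Ledermann bound, roughly $n-\sqrt{2n}$. We show that the true limit is $n-3$. If the latent matrix keeps its rank when any three columns are removed, and the moments of the coefficients avoid a null set, then the space and its dimension can be recovered almost surely. Each entry may have its own unknown distribution, and only moments of order $1+\varepsilon$ are needed. Under bounded variances the error is of order $k^{-1/2}$. For $n\ge6$, no such result is possible at $r=n-2$ or $r=n-1$, even for data known to be Bernoulli.
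\end{abstract}

\section{Introduction}

Factor analysis, admixture models and non-negative matrix factorization all describe many variables through one unknown linear space of means. That space is often the object of interest, while the distribution of the data around it is a nuisance about which little is known.

Let $\bY=(y_{ij})$ be a $k\times n$ data matrix with
\begin{equation}\label{eq:model}
\E[y_{ij}\mid\bM]=\theta_{ij}=\bphi_i\mm^j,\qquad\text{that is,}\qquad \E[\bY\mid\bM]=\bPhi\bM .
\end{equation}
Here $\bphi_i$ is row $i$ of the $k\times r$ coefficient matrix $\bPhi$, and $\mm^j$ is column $j$ of the $r\times n$ latent matrix $\bM$, which has rank $r$ with $1\le r<n$. The targets are the row space $\Pi_\bM$ and its dimension $r$, as $k\to\infty$ with $n$ fixed.

\citet{CS15}, extending \citet{Leek11}, recover both from the eigensystem of $k^{-1}\bY^T\bY-\hat{\mathbf D}_k$, where $\hat{\mathbf D}_k$ is a consistent estimate of the average noise variance in each column. They assume bounded eighth moments. Their estimate of $r$ converges in probability and uses a threshold that depends on unknown rates. They construct $\hat{\mathbf D}_k$ for exponential families with a known quadratic variance function. The construction excludes Bernoulli data, and they leave the case of unknown dispersion open.

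The main later methods avoid $\hat{\mathbf D}_k$ by deleting or imputing the diagonal of $\bY^T\bY$ \citep{CLCPC21,ZCW22,ZC25}. Their guarantees require an incoherent $\Pi_\bM$, and hence a small ratio $r/n$. The full reach of second moments is known from factor analysis: they generically identify $\Pi_\bM$ if $(n-r)^2>n+r$ \citep{BtB97}, and generically fail if $(n-r)^2<n+r$ \citep{Led37,Sha85}. Higher moments have been used to pass this bound when the factors are independent and the noise is independent of them \citep{BR09}. Count and binary data violate the second assumption. Appendix~\ref{app:rel} gives a fuller comparison.

We determine how large $r$ can be when the noise is only assumed to have independent entries and a bounded moment of some order $p>1$. The answer, for $n\ge 6$, is $n-3$; see Table~\ref{tab:range}. Our theorem needs no variance estimate and no incoherence. It gives almost sure recovery of $r$ with a universal threshold, together with a rate for $\Pi_\bM$. In exchange it has two conditions that are absent from \citet{CS15}: a rank condition on $\bM$, and the exclusion of a null set of coefficient moments. We prove that neither can be dropped.

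\begin{table}[ht]
\centering
\caption{Largest $r$ covered at generic parameters when the noise distributions are unknown.}
\label{tab:range}
\begin{tabular}{|l|l|c|c|c|}
\hline
Result & Condition & $n=16$ & $n=100$ & $n=200$\\
\hline
\citet{AR56} & $2r+1\le n$ & 7 & 49 & 99\\
\citet{BtB97} & $(n-r)^2>n+r$ & 10 & 86 & 180\\
Proposition~\ref{prop:iv} (closed form) & $r+1+\lceil\log_2r\rceil\le n$ & 11 & 92 & 191\\
Theorem~\ref{thm:est} (optimal) & $r+3\le n$ & 13 & 97 & 197\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:id} establishes identification, and Section~\ref{sec:est} gives the estimator and the main theorem. Section~\ref{sec:edf} treats unknown dispersion, and Section~\ref{sec:random} treats random $\bPhi$. Section~\ref{sec:sharp} contains the impossibility results, and Section~\ref{sec:disc} a discussion. Proofs are in Appendix~\ref{app:proofs}.

\section{Identifying the Latent Linear Space from Cross Moments}\label{sec:id}

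For $J\subseteq[n]=\{1,\dots,n\}$, write $y_{iJ}=\prod_{j\in J}y_{ij}$, and use the same notation for other vectors. We call the averages of these products \emph{cross moments}. The argument has three parts.
\begin{itemize}
\item Independence gives $\E[y_{iJ}]=\theta_{iJ}$, so cross moments are unbiased whatever the noise.
\item The cross moments of order two leave a family of candidate spaces with at most $r$ parameters.
\item A false candidate matches the cross moments of order three only if the third moments of $\bPhi$ satisfy at least $r(r+1)/2$ independent linear equations.
\end{itemize}
For $r\ge2$ the equations outnumber the parameters, so almost every value of the third moments rules out all false candidates at once. The third part is the main step.

\subsection{Model Assumptions}

All probability statements are conditional on $\bM$. The matrix $\bY$ consists of the first $k$ rows of an infinite array, and $\bPhi$ is deterministic until Section~\ref{sec:random}. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

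Fix an order $d\ge3$. The case $d=3$ gives the widest range of $r$, while $d=4$ is useful when odd moments vanish. Let $\Sym^d(\R^r)$ be the space of symmetric $d$-linear forms on $\R^r$, and put
\[
\bW_k=k^{-1}\bPhi^T\bPhi,\qquad
\bS_k(u_1,\dots,u_d)=k^{-1}\sum_{i=1}^k(\bphi_iu_1)\cdots(\bphi_iu_d).
\]
For a subspace $V\subseteq\R^n$, let $w(V)$ be the least number of nonzero entries of a nonzero vector in $V$, with $w(\{0\})=\infty$.

\begin{description}
\item[B1)] The $y_{ij}$ are independent, satisfy \eqref{eq:model}, and have $\sup_{i,j}\E|y_{ij}|^p<\infty$ for some $p\in(1,2]$.
\item[B2)] $c_k=\|\bW_k-\bW\|+\|\bS_k-\bS\|\to0$ for some $\bW>0$ and $\bS\in\Sym^d(\R^r)$.
\item[B3)] $\bM$ has rank $r$ after the removal of any $d$ columns; equivalently, $w(\Pi_\bM)\ge d+1$.
\end{description}

For $d=3$, assumption B3) holds for almost every $\bM$ as soon as $r\le n-3$. It also holds for many special matrices, such as the indicator matrix of $r$ groups with at least four replicates each.

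\subsection{Cross Moments Generically Determine the Latent Linear Space}

Write $\mm^J$ for the list of columns $\mm^j$, $j\in J$, and regard $\bW$ as a bilinear form. Define
\[
\hat\bs_k=\Big(k^{-1}\sum_{i=1}^ky_{iJ}\Big)_{|J|\in\{2,d\}},\qquad
\Psi(\bM,\bW,\bS)=\Big(\big(\bW(\mm^J)\big)_{|J|=2},\ \big(\bS(\mm^J)\big)_{|J|=d}\Big).
\]
Under B1),
\begin{equation}\label{eq:unbiased}
\bs_k:=\E[\hat\bs_k]=\Psi(\bM,\bW_k,\bS_k).
\end{equation}
A change of latent basis turns the second moment matrix into the identity. A competing model with $\rho$ latent variables is therefore described by a pair $(\bA,\bT)\in\R^{\rho\times n}\times\Sym^d(\R^\rho)$, with cross moments $\Psi(\bA,\bI,\bT)$. These are zero if $\rho=0$.

\begin{definition}
A pair $(\bW,\bS)$ with $\bW>0$ is \emph{regular} for $\bM$ if both of the following hold.
\begin{description}
\item[R1)] If $\rho\le r$ and $\Psi(\bA,\bI,\bT)=\Psi(\bM,\bW,\bS)$, then $\Pi_\bA=\Pi_\bM$.
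\item[R2)] If the derivative of $\Psi$ at $(\bM,\bW,\bS)$ vanishes in the direction $(\dot\bM,\dot\bW,\dot\bS)$, then the rows of $\dot\bM$ lie in $\Pi_\bM$.
\end{description}
\end{definition}

Condition R1) is global identification of $\Pi_\bM$ and $r$, with no genericity imposed on the competitor. Condition R2) is its infinitesimal version and yields the rate of convergence.

\begin{theorem}\label{thm:id}
\begin{enumerate}
\item[(a)] Let $r\ge2$ and let $\bM$ satisfy B3). For every $\bW>0$, the set of $\bS$ for which $(\bW,\bS)$ is not regular is semialgebraic, with codimension at least
\[
\kappa=\binom{r+d-2}{d-1}-r\ \ge\ \binom r2 .
\]
The closure $\mathcal E_\bM$ of the set of all irregular pairs also has codimension at least $\kappa$. In particular, it is nowhere dense and Lebesgue null.
\item[(b)] Suppose that after the removal of any one column, $\bM$ contains two disjoint sets of $r$ linearly independent columns. Then every pair is regular, so $\mathcal E_\bM$ is empty. This is the case under B3) when $r=1$.
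\end{enumerate}
\end{theorem}

Part (a) is the new statement. Part (b) is the classical condition of \citet{AR56}, recorded so that our estimator also covers it. The limits $(\bW,\bS)$ that bounded coefficients can produce form a set with nonempty interior, so Lebesgue measure is a meaningful gauge of $\mathcal E_\bM$.

The proof uses two lemmas. For a subspace $V\subseteq\R^n$, let $\mathcal P_e(V)$ be the homogeneous polynomial functions of degree $e$ on $V$, and let $x_j\in\mathcal P_1(V)$ be the $j$th coordinate. The first lemma is known \citep{Ber10,Toh10}.

\begin{lemma}\label{lem:span}
If $w(V)\ge e\ge1$, then the monomials $x_J$ with $|J|=e$ span $\mathcal P_e(V)$. In particular, if $w(\Pi_\bM)\ge e$, then an element of $\Sym^e(\R^r)$ is determined by its values at the lists $\mm^J$ with $|J|=e$.
\end{lemma}

The second lemma counts the equations imposed by a false candidate. In case (i), $N$ is the orthogonal complement of the candidate. In case (ii), $\alpha$ is an infinitesimal motion of $V$.

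\begin{lemma}\label{lem:key}
Let $e\ge1$, and let $V\subseteq\R^n$ have dimension $r\ge1$ and $w(V)\ge e+1$. Let $N\subseteq\R^n$ be a subspace with $\dim N\ge n-r$, and let $\alpha:N\to\mathcal P_1(V)$ be a nonzero linear map. Assume that either
\[
\text{(i)}\ \ \alpha(\ell)=\textstyle\sum_j\ell_jx_j\ \text{ for all }\ell\in N,\qquad\text{or}\qquad\text{(ii)}\ \ N=V^\perp .
\]
Then the space
\[
F_e(V,N,\alpha)=\operatorname{span}\big\{\alpha(\ell)\,x_J:\ \ell\in N,\ |J|=e-1,\ \ell_j=0\text{ for all }j\in J\big\}\subseteq\mathcal P_e(V)
\]
has dimension at least $\binom{r+e-2}{e-1}$.
\end{lemma}

\section{Almost Surely Recovering the Space and Its Dimension}\label{sec:est}

\subsection{A Minimum Distance Estimator}

We fit the cross moments by least squares and select the smallest dimension that fits. The parameters are kept in a slowly growing ball, because a model of too small a dimension might approximate the truth by letting its parameters diverge. Put
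\[
L_k(\rho,R)=\min\big\{\|\Psi(\bA,\bI,\bT)-\hat\bs_k\|:\ \bA\in\R^{\rho\times n},\ \bT\in\Sym^d(\R^\rho),\ \|(\bA,\bT)\|\le R\big\},
\]
and let $\tau_k=\exp(-\sqrt{\log k})$ and $R_k=\lceil\log k\rceil$.
\begin{enumerate}
\item Let $\hat r$ be the least $\rho\in\{0,\dots,n\}$ with $L_k(\rho,R_k)\le\tau_k$. If there is none, return $\hat r=n$ and $\hat\Pi=\R^n$.
\item Let $\hat R$ be the least positive integer $R$ with $L_k(\hat r,R)\le\tau_k$.
\item Let $(\hat\bA,\hat\bT)$ be the lexicographically first minimizer for $L_k(\hat r,\hat R+1)$, and return $\hat\Pi=\Pi_{\hat\bA}$.
\end{enumerate}
The procedure uses no knowledge of $p$, $r$, $c_k$ or the noise. Let $\hat\bP$ and $\bP_\bM$ be the orthogonal projections onto $\hat\Pi$ and $\Pi_\bM$.

\begin{theorem}\label{thm:est}
Assume B1), B2) and B3), and let $(\bW,\bS)$ lie outside the null set $\mathcal E_\bM$ of Theorem~\ref{thm:id}. Then almost surely (a.s.) $\hat r=r$ for all large $k$, and
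\begin{equation}\label{eq:rates}
\|\hat\bP-\bP_\bM\|=O_{\Pr}\big(k^{-(1-1/p)}\big),\qquad
\|\hat\bP-\bP_\bM\|=o(k^{-\gamma})\ \text{ a.s.\ for every }\gamma<1-1/p .
\end{equation}
More generally, these conclusions hold under B1), B2) and $w(\Pi_\bM)\ge d$ in each of two cases:
\begin{enumerate}
\item[(a)] all pairs in a neighborhood of $(\bW,\bS)$ are regular;
\item[(b)] $(\bW,\bS)$ is regular and $c_k=O(\tau_k)$.
\end{enumerate}
\end{theorem}

The rates in \eqref{eq:rates} do not involve $c_k$. Case (b) allows any polynomial decay of $c_k$, and under B3) it covers every $\bW>0$ and almost every $\bS$. The condition in Theorem~\ref{thm:id}(b) implies $w(\Pi_\bM)\ge3$, so under that condition the estimator with $d=3$ is consistent with no exceptional set.

\subsection{A Closed-Form Estimator}

The minimization above is not convex. At the cost of logarithmically many further columns, linear algebra is enough. The construction applies the instrumental variable method of \citet{Mad64}, with products of columns as instruments, in the spirit of \citet{Gea42}.

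Let $r$ be known, let $t=\lceil\log_2r\rceil$, and suppose $n\ge r+1+t$. For each $j>r$, fix a set $I_j\subseteq\{r+1,\dots,n\}\setminus\{j\}$ of size $t$. Define the $2^t\times r$ matrix and the $2^t$-vector
\[
\hat\bGam_j=\Big(k^{-1}\sum_iy_{iJ}\,y_{ic}\Big)_{J\subseteq I_j,\ c\le r},\qquad
\hat{\mathbf g}_j=\Big(k^{-1}\sum_iy_{iJ}\,y_{ij}\Big)_{J\subseteq I_j}.
\]
Let $\tilde\bM=[\bI,\ \hat\bGam_{r+1}^+\hat{\mathbf g}_{r+1},\dots,\hat\bGam_n^+\hat{\mathbf g}_n]$, where $+$ denotes the pseudoinverse. Since $2^t<2r$, this takes $O(knr^2)$ operations for $k\ge r$.

\begin{proposition}\label{prop:iv}
Assume B1), and let every $r$ columns of $\bM$ be linearly independent. Suppose that the empirical moments of $\bphi_1,\dots,\bphi_k$ of orders $1,\dots,t+1$ converge. If their limit avoids a proper algebraic subset that depends on $\bM$, then the projection onto $\Pi_{\tilde\bM}$ satisfies \eqref{eq:rates}.
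\end{proposition}

\section{Specializing to Exponential Dispersion Families}\label{sec:edf}

Suppose that the $y_{ij}$ are independent, with means $\theta_{ij}$ and variances $\sigma_{ij}^2v_{ij}(\theta_{ij})$. If the means and variances are bounded, then B1) holds with $p=2$. Under its other hypotheses, Theorem~\ref{thm:est} gives the rate $k^{-1/2}$ even when every entry has its own unknown dispersion $\sigma_{ij}^2$ and variance function $v_{ij}$. This covers Bernoulli data, negative binomial counts with a separate dispersion for each gene, and matrices that mix data types.

If there is a single unknown dispersion and the variance function is a known quadratic, then B3) and genericity are unnecessary. The following elementary complement rescales the columns to whiten the noise, an idea used by \citet{LDS18} and \citet{LZK22}.

\begin{proposition}\label{prop:disp}
Let the $y_{ij}$ be independent and satisfy \eqref{eq:model}, with uniformly bounded moments of some order above $2$, and let $\bW_k\to\bW>0$. Suppose that $y_{ij}$ has variance $\sigma^2v(\theta_{ij})$, where $v(\theta)=b_0+b_1\theta+b_2\theta^2$ is known, $1+\sigma^2b_2>0$, and $\liminf_k\min_jk^{-1}\sum_iv(\theta_{ij})>0$. Let
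\[
\hat\bLam=\diag\Big(k^{-1}\sum_iv(y_{ij})\Big)_{j\le n},\qquad
\hat\eta=\lambda_{\min}\big(k^{-1}\hat\bLam^{-1/2}\bY^T\bY\hat\bLam^{-1/2}\big).
\]
Then, for every $r<n$, a.s.\ the matrix $k^{-1}\bY^T\bY-\hat\eta\hat\bLam$ has exactly $r$ eigenvalues above $\tau_k$ for all large $k$, and the projection onto the corresponding eigenvectors converges to $\bP_\bM$.
\end{proposition}

When $\sigma^2$ is known, one may take $\hat\eta=\sigma^2/(1+\sigma^2b_2)$ and omit the $\liminf$ condition. With $\sigma^2=1$ this recovers the exponential family result of \citet{CS15} under weaker assumptions.

\section{Allowing the Coefficients to Be Random}\label{sec:random}

When the rows are sampled from a population, the expectation of $\hat\bs_k$ does not change with $k$. The coefficients may then be unbounded.

\begin{corollary}\label{cor:random}
Let the rows $(\bphi_i,y_{i1},\dots,y_{in})$ be i.i.d. Given $\bphi_i$, let $y_{i1},\dots,y_{in}$ be independent with means $\bphi_i\mm^j$. Assume B3), that $\E\|\bphi_1\|^d<\infty$, and that $\E|y_{1J}|^p<\infty$ for $|J|\in\{2,d\}$ and some $p\in(1,2]$. Let $\bW>0$ and $\bS$ be the moments of $\bphi_1$ of orders $2$ and $d$. For every $\bW$, the conclusions of Theorem~\ref{thm:est} hold for all $\bS$ outside a Lebesgue null set.
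\end{corollary}

\section{Showing That the Conditions Cannot Be Removed}\label{sec:sharp}

\subsection{Codimension Three Is Necessary}

Write $\bM_\bZ=[\bI,\bZ]$ for $\bZ\in\R^{r\times(n-r)}$, so that distinct $\bZ$ give distinct row spaces. Fix numbers $a<b$, a nonempty open set $\mathcal Z$ of such matrices, and a closed ball $U\subset\R^{1\times r}$ of positive radius, with $\bphi\bM_\bZ\in(a,b)^n$ for all $\bphi\in U$ and $\bZ\in\mathcal Z$. For a law $G$ on $U$, let $\mu(G)$ be its moments of orders $1,\dots,n$.

In the \emph{two-point model} $(\bZ,G)$, the $\bphi_i$ are i.i.d.\ with law $G$. Given $\bPhi$, the entries of $\bY$ are independent, take values in $\{a,b\}$, and have mean $\bPhi\bM_\bZ$. The choice $(a,b)=(0,1)$ gives Bernoulli data. The choice $(a,b)=(-1,1)$ allows $\mathcal Z$ to be a neighborhood of any given matrix.

\begin{theorem}\label{thm:lower}
Let $n\ge6$ and $r\in\{n-2,n-1\}$, and let $\mathcal N$ be any Lebesgue null set of pairs $(\bZ,\mu)$. There are two-point models $(\bZ,G)$ and $(\bZ',G')$ with $\bZ\ne\bZ'$ that give $\bY$ the same distribution for every $k$. They can be chosen with positive definite second moment matrices, and with both $(\bZ,\mu(G))$ and $(\bZ',\mu(G'))$ outside $\mathcal N$.
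\end{theorem}

Hence no estimator of $\Pi_\bM$ is consistent outside a null set, even if it is told $r$ and the noise family. The same is true for deterministic $\bPhi$. Indeed, almost every realization of $\bPhi$ has limiting moments $\mu(G)$, and consistency at each realization would give consistency in the two-point model by dominated convergence. A generic $\bM$ with $r=n-2$ keeps its rank when any two columns are removed, so three cannot be replaced by two in B3).

\subsection{The Exceptional Set and the Rate}

The next statement carries the classical failure of second moments \citep{Led37,Sha85} over to bounded data. It shows that $\mathcal E_\bM$ is typically nonempty above the Ledermann bound.

\begin{proposition}\label{prop:exc}
If $(n-r)^2<n+r$, then for almost every $(\bM,\bW)$ with $\bW>0$ there are two models of rank $r$ with different row spaces and the same distribution of $\bY$. Both have bounded i.i.d.\ coefficients and bounded, conditionally independent entries, and one has latent matrix $\bM$ and second moment matrix $\bW$.
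\end{proposition}

The exponent in \eqref{eq:rates} also cannot be improved uniformly over nearby latent matrices and the noise allowed by B1).

\begin{proposition}\label{prop:rate}
Fix $\bM$, a bounded sequence $(\bphi_i)$, and $p\in(1,2]$. There are $c>0$, matrices $\bM_k\to\bM$ and, for each $k$, two laws of $\bY$ with means $\bPhi\bM$ and $\bPhi\bM_k$ that satisfy B1) with a bound free of $k$, for which the following holds. Under one of the two laws, any given estimator of the projection has error at least $ck^{-(1-1/p)}$ with probability at least $1/2$.
\end{proposition}

\section{Discussion}\label{sec:disc}

With a known quadratic variance function, the latent space can be estimated for every $r\le n-1$, provided that the variance has an unbiased estimate. Theorems~\ref{thm:est} and~\ref{thm:lower} show that, at generic parameters and for $n\ge6$, knowing nothing about the noise distributions costs exactly two dimensions.

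The results have three limitations. First, they are asymptotic with $n$ fixed, and the constants depend on $(\bM,\bW,\bS)$; we have not studied finite-sample performance. Second, we give an efficient algorithm only in the range of Proposition~\ref{prop:iv}. Third, Theorem~\ref{thm:id} bounds the size of $\mathcal E_\bM$ but does not describe it. A low-dimensional parametric family of coefficient laws may lie inside it and must be checked against R1) and R2) separately.

\appendix

\section{Relationship to Other Moment Methods}\label{app:rel}

The use of products over distinct columns to remove noise is not new. The closest earlier work is by \citet{KAMT07}, who use such moments to recover the linear space supporting the mixing law of categorical data. Their identification theorem covers dimensions up to about $n/2$. \citet{SW15} complete a low-rank symmetric tensor from its entries with distinct indices, under an incoherence condition that keeps $r$ below a fixed fraction of $n$. \citet{Hu25} uses third-order cross moments with mean-independent errors, which may be correlated within each of three blocks. That result needs a diagonal latent third moment tensor and a Kruskal condition that implies $r\le n/2-1$.

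\citet{BR09} and \citet{AS22} take the factors to be mutually independent and independent of the errors. Cumulants with some repeated indices are then informative. Under B1), the noise variance may depend on $\bphi_i$ in any way, and those cumulants have unknown bias.

The heteroskedastic PCA results of \citet{CLCPC21}, \citet{ZCW22} and \citet{ZC25} are non-asymptotic and allow $n$ to grow, which ours do not. Our gain is in the range of $r$, the class of matrices $\bM$, the tails of the noise, and the estimation of $r$.

For binary data with a nonlinear analytic link and an unrestricted latent law, \citet{CX26} show that exact identification fails almost everywhere, for every $n$. Theorems~\ref{thm:id} and~\ref{thm:lower} show that the linear model \eqref{eq:model} has a threshold instead.

Our proofs borrow two techniques. Bounding the dimension of the set of parameters that admit a second solution is the approach of \citet{BtB97}. Deletion and contraction is the standard tool for products of linear forms \citep{Ber10}. To our knowledge, Lemma~\ref{lem:key} and the threshold $n-3$ are new.

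\section{Proofs}\label{app:proofs}

We use three facts about semialgebraic sets \citep[Chapters 2 and 9]{BCR98}.
\begin{description}
\item[F1)] A set defined by polynomial inequalities and finitely many real quantifiers is semialgebraic.
\item[F2)] Taking a closure or a semialgebraic image does not increase dimension. If a semialgebraic map has an image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$.
\item[F3)] A semialgebraic function $f:(1,\infty)\to\R$ satisfies $|f(R)|\le R^\nu$ for some $\nu$ and all large $R$.
\end{description}
We also use a standard law of large numbers.

\begin{lemma}\label{lem:lln}
Let $X_1,X_2,\dots$ be independent with $\sup_i\E|X_i|^p<\infty$, where $1<p\le2$. Then $k^{-1}\sum_{i\le k}(X_i-\E X_i)$ is $O_{\Pr}(k^{-(1-1/p)})$, and it is a.s.\ $o(k^{-\gamma})$ for every $\gamma<1-1/p$.
\end{lemma}

\begin{proof}
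Independent centered variables satisfy $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ \citep{vBE65}. This gives the first claim. Since $(1-\gamma)p>1$, it also shows that the martingale $\sum_{i\le k}i^{\gamma-1}(X_i-\E X_i)$ is bounded in $L^p$. The martingale therefore converges a.s., and Kronecker's lemma gives the second claim.
\end{proof}

Under B1), $\E|y_{iJ}|^p=\prod_{j\in J}\E|y_{ij}|^p$ is bounded. So Lemma~\ref{lem:lln} applies to every cross moment.

\subsection{Proof of Lemma~\ref{lem:span}}

We use induction on $n$. The claim is clear if $e=1$ or $V=\{0\}$. Otherwise, choose $j$ with $x_j\ne0$ on $V$, and put $V_j=V\cap\{x_j=0\}$.

Deleting coordinate $j$ is injective on $V$, and the image has $w\ge e-1$. By induction, the $x_J$ with $j\in J$ span $x_j\mathcal P_{e-1}(V)$. This is the kernel of the restriction $\mathcal P_e(V)\to\mathcal P_e(V_j)$. Viewed in $\R^{n-1}$, the space $V_j$ has $w\ge e$, so by induction the $x_J$ with $j\notin J$ span $\mathcal P_e(V_j)$. This proves the first claim.

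For $V=\Pi_\bM$, identify $u\in\R^r$ with the linear function $\bphi\bM\mapsto\bphi u$. Then $x_j$ corresponds to $\mm^j$. The rule
\begin{equation}\label{eq:pair}
\langle\bS,\ u_1\cdots u_e\rangle=\bS(u_1,\dots,u_e)
\end{equation}
identifies $\Sym^e(\R^r)$ with the dual of $\mathcal P_e(V)$, and the second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

We use induction on $n$, for all $r$ and $e$ together.

\emph{Base cases.} If $e=1$ or $r=1$, the claimed bound is $1$. For $e=1$ we have $F_1=\alpha(N)\ne\{0\}$. For $r=1$, let $v$ span $V$. The space $N$ has codimension at most one, so it is spanned by vectors with at most two nonzero entries. One such vector $\ell$ has $\alpha(\ell)\ne0$. Since $v$ has at least $e+1$ nonzero entries, its support contains a set $J$ of size $e-1$ on which $\ell$ vanishes. Then $\alpha(\ell)x_J\ne0$.

\emph{Choice of a coordinate.} Now let $r,e\ge2$. Fix a nonzero $\lambda\in\alpha(N)$. As $r\ge2$, there is a nonzero $v\in V$ with $\lambda(v)=0$, and its support has at least three elements.

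We claim that $\alpha$ vanishes on $N_j=\{\ell\in N:\ell_j=0\}$ for at most one $j\in[n]$. Suppose that it vanishes on $N_j$ and $N_l$, with $j\ne l$. Both spaces have codimension at most one in $N$, and $\alpha\ne0$. Hence $\ker\alpha=N_j=N_l$, and this space has dimension at least $n-r-1$. In both cases (i) and (ii) we have $\ker\alpha\subseteq V^\perp$, so
\[
\ker\alpha\subseteq\{\ell\in V^\perp:\ell_j=\ell_l=0\}.
\]
Deleting two coordinates is injective on $V$, because $w(V)\ge3$. The space on the right therefore has dimension $n-2-r$, a contradiction.

We can thus fix $j$ with $v_j\ne0$ and $\alpha(N_j)\ne\{0\}$. Put $V_j=V\cap\{x_j=0\}$, which has dimension $r-1$. Since $\lambda(v)=0\ne v_j$, the function $\lambda$ is not a multiple of $x_j$. Therefore
\begin{equation}\label{eq:nonzero}
\lambda|_{V_j}\ne0 .
\end{equation}
Let $\pi:\R^n\to\R^{n-1}$ delete coordinate $j$. It is injective on $V$, and we identify $V$ with $\pi V$ and $V_j$ with $\pi V_j$. Note that $w(\pi V)\ge e$ and $w(\pi V_j)\ge e+1$.

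\emph{The case where $N$ contains the $j$th unit vector.} That vector is not in $V^\perp$, so case (i) applies and $\alpha$ maps it to $x_j$. Hence $F_e$ contains $x_jx_J$ for every $J$ of size $e-1$ with $j\notin J$. By Lemma~\ref{lem:span} for $\pi V$, these products span $x_j\mathcal P_{e-1}(V)$. This space has dimension $\binom{r+e-2}{e-1}$, as required. From now on we may assume that $\pi$ is injective on $N$.

\emph{Deletion.} Define $\alpha'(\pi\ell)=\alpha(\ell)$ for $\ell\in N_j$. Then $\alpha'\ne0$ by the choice of $j$, and $\dim\pi N_j\ge(n-1)-r$. Condition (i) is inherited, because $\ell_j=0$. Under (ii) we have $\pi N_j=(\pi V)^\perp$. By induction,
\[
F'=F_{e-1}(\pi V,\pi N_j,\alpha')\quad\text{satisfies}\quad\dim F'\ge\binom{r+e-3}{e-2}.
\]

\emph{Contraction.} Define $\alpha''(\pi\ell)=\alpha(\ell)|_{V_j}$ for $\ell\in N$. Then $\alpha''\ne0$ by \eqref{eq:nonzero}, and $\dim\pi N\ge(n-1)-(r-1)$. Condition (i) is inherited, because $x_j=0$ on $V_j$. Under (ii) we have $\pi N\subseteq(\pi V_j)^\perp$, with equality by dimension. By induction,
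\[
F''=F_e(\pi V_j,\pi N,\alpha'')\quad\text{satisfies}\quad\dim F''\ge\binom{r+e-3}{e-1}.
\]

\emph{Conclusion.} Consider the map that restricts elements of $F_e(V,N,\alpha)$ to $V_j$. Every generator of $F''$ is the restriction of a generator of $F_e$, so the image contains $F''$. If $\alpha(\ell)x_J$ is a generator of $F'$, then $j\notin J$ and $\ell$ vanishes on $J\cup\{j\}$, so $\alpha(\ell)x_Jx_j$ is a generator of $F_e$. Hence the kernel contains $x_jF'$, which has the same dimension as $F'$. It follows that
\[
\dim F_e\ge\binom{r+e-3}{e-2}+\binom{r+e-3}{e-1}=\binom{r+e-2}{e-1}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Fix $\bW>0$, and put $V=\Pi_\bM$ and $\bH=\bM^T\bW\bM$. We use the pairing \eqref{eq:pair}. All sets below are semialgebraic by F1).

\emph{Part (a), failure of R1).} Suppose that $\Psi(\bA,\bI,\bT)=\Psi(\bM,\bW,\bS)$, with $\rho\le r$ and $\Pi_\bA\ne V$. The coordinates of order two give $\bA^T\bA=\bH+\diag(\delta)$ for some $\delta\in\R^n$. Put $N_\delta=\ker(\bH+\diag(\delta))$, which equals $\ker\bA$. If $N_\delta\subseteq\ker\bM$, then $V\subseteq\Pi_\bA$, and the two spaces would be equal by dimension. Hence $\delta$ lies in
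\[
\mathcal D_1=\{\delta:\ \rank(\bH+\diag(\delta))\le r,\ \ N_\delta\not\subseteq\ker\bM\}.
\]

We show that $\dim\mathcal D_1\le r$. A symmetric matrix $\bG$ of rank $s$ has a nonsingular principal submatrix $\bG_{QQ}$ with $|Q|=s$, and then $\bG_{jj}=\bG_{jQ}\bG_{QQ}^{-1}\bG_{Qj}$ for $j\notin Q$. For $\bG=\bH+\diag(\delta)$, this expresses $\delta$ as a rational function of $(\delta_j)_{j\in Q}$. There are finitely many sets $Q$, each of size at most $r$, so F2) gives the bound.

Let $\ell\in N_\delta$ vanish on a set $J$ of size $d-1$, and let $\mathbf a^j$ be the columns of $\bA$. The coordinates of order $d$ give
\begin{equation}\label{eq:annih}
\bS(\bM\ell,\mm^J)=\sum_{j\notin J}\ell_j\bS(\mm^{J\cup\{j\}})=\sum_{j\notin J}\ell_j\bT(\mathbf a^{J\cup\{j\}})=\bT(\bA\ell,\mathbf a^J)=0 .
\end{equation}
Thus $\bS$ annihilates $F_d(V,N_\delta,\alpha)$, where $\alpha(\ell)=\bM\ell$. For every $\delta\in\mathcal D_1$, case (i) of Lemma~\ref{lem:key} shows that this space has dimension at least $\kappa+r$.

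Consider the set of pairs $(\delta,\bS)$ such that $\delta\in\mathcal D_1$ and $\bS$ annihilates this space. By F2), it has dimension at most
\[
r+\dim\Sym^d(\R^r)-(\kappa+r).
\]
Its projection contains every $\bS$ for which R1) fails. These $\bS$ therefore form a set of codimension at least $\kappa$.

\emph{Part (a), failure of R2).} Suppose that the derivative of $\Psi$ vanishes in the direction $(\dot\bM,\dot\bW,\dot\bS)$. The coordinates of order two give
\begin{equation}\label{eq:dotH}
\dot\bM^T\bW\bM+\bM^T\dot\bW\bM+\bM^T\bW\dot\bM=\diag(\delta)
\end{equation}
for some $\delta$. Hence $\delta$ lies in the linear space
\[
\mathcal D_2=\{\delta:\ \ell^T\diag(\delta)\ell'=0\text{ for all }\ell,\ell'\in\ker\bM\}.
\]
Let $Q$ index $r$ independent columns of $\bM$. For each $j\notin Q$ there is $\ell\in\ker\bM$ supported on $Q\cup\{j\}$ with $\ell_j=1$. Taking $\ell'=\ell$ shows that $\delta_j$ is determined by $(\delta_l)_{l\in Q}$. So $\dim\mathcal D_2\le r$.

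Applying \eqref{eq:dotH} to $\ell\in\ker\bM$ gives $\bM^T\bW\dot\bM\ell=\diag(\delta)\ell$. Therefore
\begin{equation}\label{eq:alpha}
\dot\bM\ell=\alpha_\delta(\ell):=\bW^{-1}(\bM\bM^T)^{-1}\bM\diag(\delta)\ell .
\end{equation}
If the rows of $\dot\bM$ do not all lie in $V$, then $\alpha_\delta\ne0$ on $\ker\bM=V^\perp$.

Let $\ell\in\ker\bM$ vanish on a set $J$ of size $d-1$. For this fixed $\ell$, the first equality in \eqref{eq:annih} is an identity in $(\bM,\bS)$, and its right side is a linear combination of coordinates of $\Psi$. Differentiating it and using $\bM\ell=0$ gives $\bS(\dot\bM\ell,\mm^J)=0$. So $\bS$ annihilates $F_d(V,V^\perp,\alpha_\delta)$. When $\alpha_\delta\ne0$, this space has dimension at least $\kappa+r$ by case (ii) of Lemma~\ref{lem:key}. The previous count, now over $\{\delta\in\mathcal D_2:\alpha_\delta\ne0\}$, shows that R2) fails only on a set of codimension at least $\kappa$.

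Both bounds hold for every $\bW$. By F2), the set of all irregular pairs and its closure have codimension at least $\kappa$. Finally, $\binom{r+d-2}{d-1}\ge\binom{r+1}{2}$ for $d\ge3$, so $\kappa\ge\binom r2$.

\emph{Part (b).} Given $j$, choose disjoint sets $Q,Q'\subseteq[n]\setminus\{j\}$, each indexing $r$ independent columns. For R1), write $\bA^T\bA=\bH+\diag(\delta)$. Its minor with rows $Q\cup\{j\}$ and columns $Q'\cup\{j\}$ is zero, and it equals $\pm\delta_j\det\bH_{QQ'}$. Since $\bH_{QQ'}$ is nonsingular, $\delta_j=0$. Hence $\bA^T\bA=\bH$ and $\Pi_\bA=V$.

For R2), take $\ell,\ell'\in\ker\bM$ supported on $Q\cup\{j\}$ and $Q'\cup\{j\}$, with $\ell_j=\ell'_j=1$. Then $\ell^T\diag(\delta)\ell'=\delta_j$, so $\mathcal D_2=\{0\}$. Now \eqref{eq:alpha} shows that $\dot\bM$ vanishes on $\ker\bM$. \qed

\subsection{Proof of Theorem~\ref{thm:est} and Corollary~\ref{cor:random}}

The first assertion of the theorem is an instance of case (a), so we treat cases (a) and (b). After a change of latent basis, we may assume that the columns of $\bM$ in some set $Q$ form the identity matrix, $\bM_Q=\bI$. This affects neither the data nor the hypotheses.

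Put $\epsilon_k=\|\hat\bs_k-\bs_k\|$. By Lemma~\ref{lem:lln}, $\epsilon_k$ obeys both bounds in \eqref{eq:rates}. We work on the event of probability one where $\epsilon_k=o(\tau_k)$.

\emph{Step 1: exact fits.} For large $k$, define
\[
\bA_k=\bW_k^{1/2}\bM,\qquad\bT_k=\bS_k(\bW_k^{-1/2}\,\cdot\,,\dots,\bW_k^{-1/2}\,\cdot\,).
\]
Then $\Psi(\bA_k,\bI,\bT_k)=\bs_k$ by \eqref{eq:unbiased}. Moreover, $\|(\bA_k,\bT_k)\|$ converges to some $R_0<\infty$, and $\bs_k\to\bs:=\Psi(\bM,\bW,\bS)$.

Call $(\bA,\bT)$ an \emph{exact fit} if $\rho=r$ and $\Psi(\bA,\bI,\bT)=\bs$. By R1), an exact fit has $\bA=\bG\bM$, where $\bG=\bA_Q$ is invertible. Lemma~\ref{lem:span}, with $e=2$ and $e=d$, then gives
\begin{equation}\label{eq:exact}
\bG^T\bG=\bW,\qquad\bT(\bG\,\cdot\,,\dots,\bG\,\cdot\,)=\bS .
\end{equation}
Thus $\bG\bW^{-1/2}$ is orthogonal, and every exact fit has norm $R_0$.

\emph{Step 2: the dimension.} For large $k$ we have $L_k(r,R_k)\le\epsilon_k\le\tau_k$, so $\hat r\le r$.

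In case (a), let $K$ be a closed ball of regular pairs centered at $(\bW,\bS)$, of positive radius. In case (b), let $K=\{(\bW,\bS)\}$. In both cases, the distance from $\bs_k$ to $\Psi(\bM,K)$ is $O(\tau_k)$. Define
\[
h(R)=\min\big\{\|\Psi(\bA,\bI,\bT)-\Psi(\bM,\bW',\bS')\|:\ \rho<r,\ \|(\bA,\bT)\|\le R,\ (\bW',\bS')\in K\big\}.
\]
Compactness and R1) give $h(R)>0$. The function $1/h$ is semialgebraic by F1), so F3) gives $h(R)\ge R^{-\nu}$ for large $R$. Since $\tau_k$ decays faster than every power of $1/\log k$,
\[
\min_{\rho<r}L_k(\rho,R_k)\ge R_k^{-\nu}-O(\tau_k)>\tau_k
\]
for large $k$. Hence $\hat r=r$ for all large $k$.

\emph{Step 3: the radius.} A closed ball of integer radius $R<R_0$ contains no exact fit. By compactness, $L_k(r,R)$ then has a positive limit. So $\hat R\ge R_0$ for large $k$. The fit $(\bA_k,\bT_k)$ shows that $\hat R\le\lfloor R_0\rfloor+1$ for large $k$. Therefore $(\hat\bA,\hat\bT)$ is bounded, and $(\bA_k,\bT_k)$ is eventually feasible in the final minimization. By the triangle inequality,
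\begin{equation}\label{eq:basic}
\|\Psi(\hat\bA,\bI,\hat\bT)-\bs_k\|\le2\epsilon_k .
\end{equation}

\emph{Step 4: the space.} By \eqref{eq:basic}, every limit point of $(\hat\bA,\hat\bT)$ is an exact fit. By Step 1, $\hat\bA_Q$ is invertible for large $k$, and \eqref{eq:exact} gives
\[
(\hat\bM,\hat\bW,\hat\bS):=\big(\hat\bA_Q^{-1}\hat\bA,\ \hat\bA_Q^T\hat\bA_Q,\ \hat\bT(\hat\bA_Q\,\cdot\,,\dots,\hat\bA_Q\,\cdot\,)\big)\longrightarrow(\bM,\bW,\bS).
\]
Also $\Psi(\hat\bM,\hat\bW,\hat\bS)=\Psi(\hat\bA,\bI,\hat\bT)$ and $\Pi_{\hat\bM}=\hat\Pi$.

Restrict $\Psi$ to the affine space of triples whose first component has the identity in columns $Q$. Its derivative at $(\bM,\bW,\bS)$ is injective. Indeed, for a direction in the kernel, R2) and $\dot\bM_Q=0$ give $\dot\bM=0$, and then Lemma~\ref{lem:span} gives $\dot\bW=0$ and $\dot\bS=0$. The restriction therefore has a Lipschitz inverse on the image of a fixed neighborhood of $(\bM,\bW,\bS)$.

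That neighborhood eventually contains both $(\hat\bM,\hat\bW,\hat\bS)$ and $(\bM,\bW_k,\bS_k)$. So \eqref{eq:basic} gives $\|\hat\bM-\bM\|\le C\epsilon_k$ for large $k$, with a nonrandom constant $C$. The projection onto the row space is a smooth function near $\bM$, and \eqref{eq:rates} follows.

\emph{The corollary.} Here $\E[\hat\bs_k]=\Psi(\bM,\bW,\bS)$ for every $k$, and Lemma~\ref{lem:lln} applies to the i.i.d.\ variables $y_{iJ}$. The proof of case (b), with $(\bW_k,\bS_k)$ replaced by $(\bW,\bS)$, therefore applies to every regular pair. Theorem~\ref{thm:id} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:iv}}

Choose the latent basis so that the first $r$ columns of $\bM$ form $\bI$. Then $\theta_{ij}=(\theta_{i1},\dots,\theta_{ir})\mm^j$. As $I_j$ is disjoint from $[r]\cup\{j\}$, the vector $\hat{\mathbf g}_j-\hat\bGam_j\mm^j$ has mean zero. By Lemma~\ref{lem:lln} it obeys the bounds in \eqref{eq:rates}, and $\hat\bGam_j$ converges a.s.\ to a matrix $\bGam_j$ that is linear in the limiting moments $\mu$. If $\bGam_j$ has rank $r$, then for large $k$
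\[
\hat\bGam_j^+\hat{\mathbf g}_j-\mm^j=\hat\bGam_j^+(\hat{\mathbf g}_j-\hat\bGam_j\mm^j),
\]
with $\hat\bGam_j^+$ bounded, and the conclusion follows. It remains to show that $\bGam_j$ has rank $r$ for at least one vector $\mu$, since rank deficiency is then a proper algebraic condition.

As $t\le r$, we can extend the columns $\mm^l$, $l\in I_j$, to a basis $u_1,\dots,u_r$ in which they come first. Put $z_c=\bphi u_c$. Up to an invertible right factor, $\bGam_j$ has entries $\mu(z_Jz_c)$, for $J\subseteq[t]$ and $c\in[r]$. Since $2^t\ge r$, there are distinct sets $J_1,\dots,J_r\subseteq[t]$ with $J_c=\{c\}$ for $c\le t$.

In the $r\times r$ array of monomials $(z_{J_b}z_c)_{b,c}$, each diagonal entry occurs only once. For $c\le t$ it is $z_c^2$, and for $c>t$ the monomial determines both $c$ and $J_c$. Assigning the value $1$ to the diagonal monomials and $0$ to all others makes this submatrix the identity. \qed

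\subsection{Proof of Proposition~\ref{prop:disp}}

We have $\E[v(y_{ij})]=(1+\sigma^2b_2)v(\theta_{ij})$. Put $\eta=\sigma^2/(1+\sigma^2b_2)$, $\bLam_k=\E[\hat\bLam]$ and $\bH_k=\bM^T\bW_k\bM$. Then
\[
\E[k^{-1}\bY^T\bY]=\bH_k+\eta\bLam_k .
\]
For large $k$, both $\bLam_k$ and its inverse are bounded. The matrix $\bH_k$ is singular and positive semidefinite, so the least eigenvalue of $\bLam_k^{-1/2}(\bH_k+\eta\bLam_k)\bLam_k^{-1/2}$ is exactly $\eta$.

By Lemma~\ref{lem:lln}, there is $\gamma>0$ such that $\hat\bLam$ and $k^{-1}\bY^T\bY$ are a.s.\ within $o(k^{-\gamma})$ of their means. Weyl's inequality gives $\hat\eta-\eta=o(k^{-\gamma})$, and hence
\[
k^{-1}\bY^T\bY-\hat\eta\hat\bLam=\bH_k+o(k^{-\gamma})\quad\text{a.s.}
\]
For large $k$, the matrix $\bH_k$ has range $\Pi_\bM$, and its $r$ nonzero eigenvalues are bounded away from zero. Both claims follow, because $k^{-\gamma}=o(\tau_k)$ and $\tau_k\to0$. \qed

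\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q=n-r$. After shrinking $\mathcal Z$, we may assume that every $r$ columns of $\bM_\bZ$ are independent, so that $w(\Pi_{\bM_\bZ})=q+1$. Write $\mu=(\mu_1,\dots,\mu_n)$ with $\mu_e\in\Sym^e(\R^r)$.

The set of all vectors $\mu(G)$ is convex. It lies in no affine hyperplane, since no nonzero polynomial vanishes on $U$. Its interior $\mathcal M$ is therefore nonempty. As $\mu_2$ is always positive semidefinite, it is positive definite on $\mathcal M$.

Every function on $\{a,b\}^n$ is a polynomial of degree at most one in each variable. So the law of a row of $\bY$, and hence the law of $\bY$, is determined by the value of the polynomial map
\[
\Xi(\bZ,\mu)=\big(\mu_{|J|}(\mm^J)\big)_{\varnothing\ne J\subseteq[n]},\qquad(\bZ,\mu)\in\mathcal Z\times\mathcal M .
\]
We claim that at every point, the kernel of the derivative of $\Xi$ contains a direction with $\dot\bZ\ne0$.

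\emph{Orders up to $q$.} The coordinates with $|J|\le q$ involve only $\bZ,\mu_1,\dots,\mu_q$. The number of these variables minus the number of these coordinates is
\[
2r-n=n-2\quad\text{if }q=1,\qquad\quad 3r+\binom{r+1}2-n-\binom n2=n-5\quad\text{if }q=2 .
\]
Both are positive. So the derivatives of these coordinates vanish in some nonzero direction $(\dot\bZ,\dot\mu_1,\dots,\dot\mu_q)$. If $\dot\bZ$ were zero, Lemma~\ref{lem:span} would force the whole direction to be zero. Hence $\dot\bZ\ne0$.

\emph{Orders above $q$.} For $e>q$, the linear map $\mu_e\mapsto(\mu_e(\mm^J))_{|J|=e}$ is onto. To see this, fix $J$ of size $e$. Its complement has at most $r-1$ elements, and every $r$ columns are independent. So there is $\bphi$ with $\bphi\mm^j=0$ exactly when $j\notin J$. The tensor $\bphi^{\otimes e}$ is then mapped to a nonzero multiple of the unit vector indexed by $J$. We can therefore choose each $\dot\mu_e$ with $e>q$ to cancel the effect of $\dot\bZ$. This proves the claim.

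\emph{Avoiding $\mathcal N$.} Near a point where the derivative of $\Xi$ has maximal rank, the constant rank theorem gives smooth coordinates $(\xi,\zeta)$ on a product of open cubes, in which $\Xi$ depends only on $\xi$ and the kernel consists of the $\zeta$-directions. By the claim, $\bZ$ is nonconstant on every slice $\{\xi=\xi_0\}$.

The set $\mathcal N$ is still null in these coordinates. By Fubini's theorem it is null in some slice, so its complement is dense in that slice. Since $\bZ$ is continuous and nonconstant there, the slice contains two points outside $\mathcal N$ with different values of $\bZ$. These points have the same image under $\Xi$, and their moment vectors come from laws on $U$. \qed

\subsection{Proof of Proposition~\ref{prop:exc}}

By a change of latent basis, it suffices to consider $\bM=\bM_\bZ$. The pair $(\bZ,\bW)$ has $r(n-r)+\binom{r+1}2$ coordinates, which exceeds $\binom n2$ exactly when $(n-r)^2<n+r$. Consider the polynomial map from $(\bZ,\bW)$ to the off-diagonal entries of $\bM_\bZ^T\bW\bM_\bZ$. At almost every point, its derivative has maximal rank and $w(\Pi_{\bM_\bZ})\ge2$. The fiber through such a point has positive dimension, so it contains another point $(\bZ',\bW')$ with $\bW'>0$. Lemma~\ref{lem:span} gives $\bZ'\ne\bZ$.

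By Gaussian quadrature, some finitely supported law has the same first $n$ moments as the standard normal law. Let $\boldsymbol\xi\in\R^{1\times r}$ have independent coordinates with that law. Draw the coefficients as $\boldsymbol\xi\bW^{1/2}$ in the first model and as $\boldsymbol\xi(\bW')^{1/2}$ in the second. In each model, the cross moments of the means are those of a centered Gaussian vector. By Isserlis' formula, they depend only on the off-diagonal covariances, and so they agree in the two models. With observations in $\{-b,b\}$ for a large $b$, the two laws of $\bY$ coincide. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Choose a nonzero $r\times n$ matrix $\boldsymbol\Delta$ whose rows are orthogonal to $\Pi_\bM$. Put $h=k^{-(1-1/p)}$ and $\bM_k=\bM+h\boldsymbol\Delta$, which has rank $r$. Since $\bM_k(\bP_{\bM_k}-\bP_\bM)=h\boldsymbol\Delta$, we have $\|\bP_{\bM_k}-\bP_\bM\|\ge2ch$ for some $c>0$.

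Under the first law, let $\bY=\bPhi\bM$. Under the second, let
\[
y_{ij}=(\bPhi\bM)_{ij}+h\,(\bPhi\boldsymbol\Delta)_{ij}\,\xi_{ij}/\beta,
\]
where the $\xi_{ij}$ are independent Bernoulli variables with mean $\beta=1/(2nk)$. The second law has mean $\bPhi\bM_k$. Its $p$th moments are bounded, because $h^p\beta^{1-p}=(2n)^{p-1}$. Under this law, $\bY=\bPhi\bM$ with probability at least $1/2$. The value of any estimator at $\bPhi\bM$ is at distance at least $ch$ from one of the two projections, which proves the claim. \qed

\end{document}
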